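\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bPhi}{\overline{\Phi}}

\begin{document}
\title{\bf Adjusted Jackknife Empirical Likelihood with Guaranteed Coverage for Bounded U-Statistics and Other Stable Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent Abstract: Adjusted jackknife empirical likelihood (AJEL) adds one artificial pseudo-value to the jackknife empirical likelihood (JEL). We give an explicit position for this value under which the ordinary chi-square interval has at least its nominal coverage at each fixed sample size and under every distribution. The result holds for one-sample and multi-sample U-statistics of any degree, degenerate or not, if the kernel has known bounds and each sample size is at least twice the corresponding degree. It extends to statistics of independent observations with known bounds on their first differences, second differences and bias. For U-statistics with comparable sample sizes, the endpoints are within $O(1/n)$ of those of JEL on every data set. For one-sided coverage, the adjustment has the optimal order in both the sample size and the level. The general constant is large. For monotone two-sample kernels of degree $(1,1)$, such as that of the area under the ROC curve, we obtain a small constant, and we construct new pseudo-values whose adjusted likelihood ratio statistic is stochastically smaller than $\chi^2_1$.

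\section{Introduction}
Empirical likelihood (EL), due to Owen (1988, 2001), produces nonparametric confidence intervals from a chi-square cutoff. Jing et al. (2009) made it convenient for U-statistics by applying it to jackknife pseudo-values. Chen and Ning (2016) combined this jackknife empirical likelihood (JEL) with the artificial observation of Chen et al. (2008). They showed that the resulting AJEL statistic keeps the $\chi_1^2$ limit, found in simulations that it raises coverage, and proposed going beyond U-statistics as future work. Most of their simulated coverages are still below the nominal level. Part of the shortfall cannot be removed by a deterministic adjustment level $a_n$: if all pseudo-values coincide, the confidence set is then either one point or the whole line. This leaves open whether the artificial value can be placed so that the stated confidence level is true, without giving up the asymptotic length of the JEL interval.

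Earlier work approaches this question from three sides. For ordinary EL, Tsao (2004) gave upper bounds on coverage, Emerson and Owen (2009) placed artificial points at a fixed standardized distance, and Liu and Chen (2010) chose $a_n$ to obtain an $O(n^{-2})$ coverage error at a fixed smooth distribution. For Studentized U-statistics, Shao and Zhou (2016), Leung et al. (2023) and Jing et al. (2026) proved moderate deviation and Berry--Esseen bounds. These bounds contain the unknown variance of the first projection and become void near degeneracy. Finite-sample intervals follow from the inequalities of Hoeffding (1963), Peel et al. (2010) and Maurer and Pontil (2018). Their leading factor is at least $\sqrt{2\ln(2/\alpha)}$, which at the 95\% level is $2.72$ instead of $1.96$.

For a bounded mean, finite-sample validity and the normal width are known to be compatible. Romano and Wolf (2000) showed this, and Austern and Mackey (2022) gave concentration bounds with the normal leading term. More recently, Vlassis and Thomas (2026) proved the validity of the test of Gaffke (2005), Ming et al. (2026) proved the efficiency of its interval, and Zhu and Duchi (2026) studied such tests by leave-one-out duality. These results concern means of independent variables, whereas pseudo-values are dependent.

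In this paper, we answer the question for U-statistics with bounded kernels and for a wider class of statistics with stable pseudo-values. The likelihood and the chi-square cutoff are unchanged, and there is no randomization. Only $a_n$ is chosen differently. The main tool is an inequality that bounds the deviation of such a statistic by the normal quantile times its observed jackknife standard error, plus a term of lower order, with no remainder in the probability. To our knowledge, both results are new. Section 2 states them, together with a lower bound on the adjustment and a sharper theorem for monotone two-sample kernels. Section 3 gives examples and section 4 discusses limitations. All theorems are proved in Appendix.

\section{AJEL with Guaranteed Coverage}
Let $Z_1,\ldots,Z_n$, $n\ge2$, be independent, with arbitrary sample spaces and distributions. Let $T$ be an estimator of $\theta$, and let $T^{(-i)}$ be its version computed without $Z_i$. Put
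\begin{equation*}
d_i=T-T^{(-i)},\qquad \widehat V_i=nT-(n-1)T^{(-i)},\qquad
\widehat\sigma^2=\frac1{n^2}\sum_{i=1}^n(\widehat V_i-\overline V)^2,
\end{equation*}
where $\overline V$ is the mean of the pseudo-values $\widehat V_i$. Let $g_i=\widehat V_i-\theta$ and $\bar g=\overline V-\theta$. We use the centered artificial value $g_{n+1}=-a_n\bar g$, as in the appendix of Chen and Ning (2016). For a number $A\ge0$ we choose
\begin{equation}\label{an}
a_n=n\min\{1,A/|\bar g|\},
\end{equation}
with $g_{n+1}=0$ if $\bar g=0$. The AJEL statistic is
\begin{equation}\label{ell}
\ell_A(\theta)=-2\sup\left\{\sum_{i=1}^{n+1}\ln\{(n+1)p_i\}: p_i\ge0,\ \sum_{i=1}^{n+1}p_i=1,\ \sum_{i=1}^{n+1}p_ig_i=0\right\}.
\end{equation}
It vanishes when $|\bar g|\le A$, and $A=0$ gives JEL.

Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bPhi=1-\Phi$. Throughout, $z>0$, and the confidence set is $\{\vartheta:\ell_A(\vartheta)\le z^2\}$, with nominal level $P(\chi_1^2\le z^2)$. We assume that there are numbers $0<b_1,\ldots,b_n\le B$ such that the following hold for all values of the observations.
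\begin{itemize}
\item[(C1)] $|d_i|\le B$, and replacing $Z_i$ changes $T$ by at most $b_i$.
\item[(C2)] For $j\ne i$, replacing $Z_j$ changes $d_i$ by at most $2Bb_ib_j/\sum_l b_l^2$.
\item[(C3)] $|\sum_i d_i|\le B$ and $|\E T-\theta|\le B$.
\end{itemize}
In applications $B$ has order $1/n$. For equal $b_i$, the bound in (C2) is $2B/n$, so an observation has an effect of order $1/n$ on the other pseudo-values. Conditions (C1) and (C2) are a jackknife form of the weak interaction conditions of Maurer and Pontil (2018).

\begin{theorem}\label{main}
Assume (C1)--(C3), and let
\begin{equation}\label{A}
A=12\kappa^2B,\qquad \kappa=\max\{2,1+z\}.
\end{equation}
(i) We have
\begin{equation}\label{cover}
P\{\ell_A(\theta)>z^2,\ \overline V>\theta\}\le\bPhi(z),\qquad
P\{\ell_A(\theta)>z^2,\ \overline V<\theta\}\le\bPhi(z).
\end{equation}
In particular, $P\{\ell_A(\theta)\le z^2\}\ge P(\chi_1^2\le z^2)$.

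\noindent (ii) The confidence set is an interval. If $n\ge4z^2$, then on every data set its endpoints, and those of the JEL interval, are within $C_zB$ of $\overline V\pm z\widehat\sigma$. Here $C_z$ depends only on $z$.
\end{theorem}

Part (i) comes from the following inequality, which does not involve a likelihood.

\begin{theorem}\label{ineq}
Under (C1) and (C2), with $A$ as in (\ref{A}),
\begin{equation*}
P\left\{T-\E T\ge z\Big(\sum_{i=1}^n d_i^2+A^2\Big)^{1/2}+0.9A\right\}\le\bPhi(z).
\end{equation*}
\end{theorem}

Now consider independent random samples of sizes $n_1,\ldots,n_s$, with $n=\sum_r n_r$. Let $T=U$ be a U-statistic of degree $(m_1,\ldots,m_s)$ with kernel $h$, let $\theta=\E U$, and let $U^{(-i)}$ be the U-statistic of the observations other than the $i$th one in the pooled sample.

\begin{corollary}\label{ustat}
If $0\le h\le1$ and $n_r\ge2m_r$ for all $r$, then Theorems \ref{main} and \ref{ineq} hold with $B=\sum_r m_r^2/n_r$, under all distributions.
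\end{corollary}

No non-degeneracy, smoothness or balance between the samples is needed. For a fixed non-degenerate problem with comparable sample sizes, part (ii) shows that the coverage tends to the nominal level and that the ratio of the AJEL and JEL lengths is $1+O_p(n^{-1/2})$. In that case (\ref{an}) is $O_p(n^{1/2})$ at the true parameter. It lies in the range $o_p(n^{2/3})$ allowed by Chen et al. (2008), but is of larger order than the customary $(\ln n)/2$.

For one sample and a fixed degree, (\ref{A}) has order $(1+z^2)/n$. This order is necessary for (\ref{cover}).

\begin{theorem}\label{lower}
Fix $z>0$ and let $A=a/n$, where $0\le a<\max\{0.4,\,z^2/4-1\}$. For all large $n$, the first inequality in (\ref{cover}) fails for some one-sample kernel of degree two with values in $[0,1]$ and some distribution.
\end{theorem}

Finally, consider random samples $X_1,\ldots,X_{n_1}$ and $Y_1,\ldots,Y_{n_2}$, independent of each other and labeled so that $k=n_1\le n_2$. For a kernel $h(x,y)$, define $W_1,\ldots,W_k$ by
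\begin{equation}\label{roots}
\prod_{i=1}^k(w-W_i)=\frac{(n_2-k)!}{n_2!}\sum_{\pi}\prod_{i=1}^k\{w-h(X_i,Y_{\pi(i)})\},
\end{equation}
where $\pi$ runs over the injections of $\{1,\ldots,k\}$ into $\{1,\ldots,n_2\}$. Their mean is $U$. If $h$ is monotone, they are real by a theorem of Br\"and\'en et al. (2011), and we can use them as pseudo-values. Let $\ell^W(\theta)$ be the statistic (\ref{an})--(\ref{ell}) with $n$, $\widehat V_i$ and $A$ replaced by $k$, $W_i$ and $3/k$.

\begin{theorem}\label{mono}
Suppose that the observations are real, $k\ge2$, $0\le h\le1$, and $h$ is nondecreasing or nonincreasing in each argument. Then, under all distributions:

\noindent (i) $P\{\ell^W(\theta)>x\}\le P(\chi_1^2>x)$ for every $x>0$;

\noindent (ii) for the ordinary pseudo-values, (\ref{cover}) holds with $A=(3+z^2)/k$.
\end{theorem}

In part (i), one adjustment serves all confidence levels.

\section{Examples}
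The first three examples are those of Chen and Ning (2016). The fourth goes beyond U-statistics.

\begin{example}(Probability Weighted Moment)
Let $h(x,y)=\max\{x,y\}/2$.
\end{example}
For data in $[0,2]$, Corollary \ref{ustat} applies with $B=4/n$, and other known ranges follow by rescaling. For unbounded nonnegative data, truncation at a fixed point can only reduce $\theta$. Hence the lower limit computed from the truncated data remains valid.

\begin{example}(Receiver Operating Characteristic Curve)
Let $h(x,y)=I(x<y)$, with or without half credit for ties.
\end{example}
Take ten observations from each of the exponential distributions with rates $1$ and $1/9$, so that $\theta=0.9$. All the $X$'s lie below all the $Y$'s with probability $\prod_{j=1}^{10}9j/(9j+10)\approx0.073$. Every pseudo-value then equals $1$, and with $a_n=(\ln 20)/2$ the centered AJEL statistic is about $14.2$ at every $\vartheta\ne1$. That 95\% interval therefore has coverage below 93\%, and its coverage tends to zero with the second rate. Theorem \ref{mono} removes this failure.

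For $h=I(x<y)$, the polynomial (\ref{roots}) is computed by the usual recursion for rook numbers. Let $c_1\le\cdots\le c_k$ be the ordered numbers of $Y$'s exceeding the individual $X$'s. Start from $r_0=1$ and $r_j=0$ for $j\ge1$. For $i=1,\ldots,k$, replace all $r_j$, $j\ge1$, simultaneously by $r_j+(c_i-j+1)r_{j-1}$. The polynomial is $\sum_j(-1)^jr_jw^{k-j}(n_2-j)!/n_2!$.

\begin{example}(Comparison of Two Markers)
For bivariate observations, let $h(x,y)=\{1+I(x^1<y^1)-I(x^2<y^2)\}/2$.
\end{example}
Here $2\theta-1$ is the difference between two areas under ROC curves. The kernel is not monotone, and it is nearly degenerate when the markers nearly agree. Corollary \ref{ustat} applies with $B=1/n_1+1/n_2$.

\begin{example}(Smooth Functionals)
Let $T=\tau(F_n)$ and $\theta=\tau(F)$, where $F_n$ is the empirical distribution of a random sample from $F$. Suppose that $\tau$ is twice continuously differentiable in the weights of any finite mixture, with first derivative given by an influence function. Suppose also that its first and mixed second derivatives, in directions that are differences of two distributions, are bounded in absolute value by $K$.
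\end{example}
Conditions (C1)--(C3) hold with $b_i=B=K/(n-1)$. Indeed, $d_i$ is the integral over $0\le t\le1/n$ of the derivative at $(1-t)F_n^{(-i)}+t\delta_{Z_i}$ in the direction $\delta_{Z_i}-F_n^{(-i)}$. Replacing $Z_j$ changes this derivative by at most $2K/(n-1)$, which gives (C2). The bound on the first derivative gives (C1). In the Taylor expansions of the $d_i$ at $F_n$, the linear terms sum to zero, so $|\sum d_i|\le nK/\{2(n-1)^2\}\le B$. Replacing each $\delta_{Z_i}$ by $F$ in turn gives $|\E T-\theta|\le K/(2n)$. This class includes V-statistics with bounded kernels, $C^2$ functions of the means of bounded vectors, and the L-functionals $\int_0^1\psi(F(x))\,dx$ with $\psi\in C^2[0,1]$.

\section{Discussion}
Under (C1)--(C3), one artificial pseudo-value turns the limit in Wilks' theorem into a finite-sample coverage guarantee. It moves the endpoints by a multiple of $B$ that depends only on the level, however small the variance is.

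The results have two limitations. First, a bound on the kernel must be known. Some such restriction is unavoidable, even for the mean (Bahadur and Savage, 1956). Second, we have proved the optimal order of the adjustment but not its optimal constant. At the 95\% level, (\ref{A}) is about $420/n$ for a kernel of degree two, so the general interval is informative only in large samples. For monotone two-sample kernels, Theorem \ref{mono} gives about $6.84/k$, or $3/k$ with the new pseudo-values. We do not know whether constants this small suffice for general kernels, and we have not treated vector parameters.

\section*{Appendix}
We use the Efron--Stein, McDiarmid and Harris inequalities, all of which are in Boucheron et al. (2013). We also use the inequality of Freedman (1975). If $S$ is a sum of martingale differences bounded by $r$, with predictable quadratic variation $Q$, then
\begin{equation}\label{freedman}
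P(S\ge t,\ Q\le v^2)\le\exp\left\{-\frac{t^2}{2(v^2+rt/3)}\right\}.
\end{equation}

\subsection*{Proof of Theorem \ref{ineq}}
The proof uses Stein's method with a covariance identity of the kind used by Chatterjee (2008). We translate the solution of Stein's equation, so that the translation absorbs the error terms.

Rescale so that $B=1$, and put $w_i=b_i/(\sum_l b_l^2)^{1/2}$. Thus $\sum w_i^2=1$, $A=12\kappa^2$, $\kappa\ge2$ and $z\le\kappa-1$. The function $q(u)=u+\phi(u)/\Phi(u)$ is positive and increasing, and $q(u)\le u+0.8$ for $u\ge0$. Since $\phi(z)/\bPhi(z)=z+q(-z)<z+1$, the product $\bPhi(z)e^{(1+z)^2/2}$ increases in $z$. Therefore
\begin{equation}\label{mills}
\bPhi(z)\ge0.8\,e^{-(1+z)^2/2}.
\end{equation}

\noindent\emph{Step 1: gradients.}
Let $P_i$ be the distribution of $Z_i$. For a bounded statistic $G$, let $\nabla_iG\in L^2(P_i)$ be $G$ viewed as a function of its $i$th argument and centered under $P_i$. It depends on the other observations. Put $\overline\nabla_iG=\E(\nabla_iG\mid Z_1,\ldots,Z_{i-1})$. We regard $\nabla G$ and $\overline\nabla G$ as vectors in $\bigoplus_iL^2(P_i)$. The Doob martingale differences of $G$ are $(\overline\nabla_iG)(Z_i)$. Hence its predictable quadratic variation is $\|\overline\nabla G\|^2$. Integrating first over $Z_i$ in the $i$th term gives
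\begin{equation}\label{cov}
\operatorname{cov}(G,G')=\E\langle\overline\nabla G,\nabla G'\rangle
\end{equation}
for any bounded statistic $G'$.

Let $f=\E\nabla T$ and $\sigma=\|f\|$, so that $\sigma^2$ is the variance of the H\'ajek projection. Define
\begin{equation*}
e_i=\|\nabla_iT-f_i\|,\qquad N_1^2=\sum_ie_i^2,\qquad N_2^2=\sum_i\{\E(e_i\mid Z_1,\ldots,Z_{i-1})\}^2.
\end{equation*}
Then $\|\nabla T-f\|=N_1$ and $\|\overline\nabla T-f\|\le N_2$. Since $T^{(-i)}$ does not involve $Z_i$, we have $\nabla_iT=\nabla_id_i$. By (C2), replacing $Z_j$ changes this element by at most $2w_iw_j$ in norm. So it changes each of $N_1$ and $N_2$ by at most $2w_j$. The Efron--Stein inequality, applied at each value of the $i$th argument and then integrated, gives $\E e_i^2\le2w_i^2$. Thus $\E N_2^2\le\E N_1^2\le2$. By McDiarmid's inequality, for $t\ge0$,
\begin{equation}\label{N}
P(N>\sqrt2+t)\le e^{-t^2/2}\quad\mbox{for } N=N_1,\ N_2\mbox{ and }(N_1+N_2)/2.
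\end{equation}

\noindent\emph{Step 2: the case $\sigma\le6\kappa^2$.}
The event in the theorem implies $T-\E T\ge t=(z+0.9)A$. Apply (\ref{freedman}) with $r=1$ and $v=7.2\kappa^2=0.6A$. Since $t\ge0.9(1+z)A$ and $t/(3A^2)\le1/72$, the exponent is at least $(1+z)^2$ in absolute value. Moreover, $\|\overline\nabla T\|>v$ implies $N_2>1.2\kappa^2\ge\sqrt2+1.5\kappa$. The probability of the event is therefore at most
\begin{equation*}
e^{-(1+z)^2}+e^{-\kappa^2}\le(e^{-1/2}+e^{-2})e^{-(1+z)^2/2}\le\bPhi(z),
\end{equation*}
by (\ref{mills}). From now on, assume $\sigma>6\kappa^2$. Then $\sigma>24$ and $z/\sigma\le1/24$. By (C1), $\sigma^2\le\sum b_l^2/4$, so $w_j\le1/(2\sigma)$.

\medskip
\noindent\emph{Step 3: the standard error.}
Put $\widehat s=(\sum d_i^2+A^2)^{1/2}$ and $s=\max\{\widehat s,2\sigma/3\}$. Let $\rho_j=(A^2+\sum_{i\ne j}d_i^2)^{1/2}$, and use a prime for values after replacing $Z_j$. By (C2), $|\rho_j-\rho_j'|\le2w_j$, and so $\|\nabla_j\rho_j\|\le w_j$. By (C1), $|d_j^2-d_j'^2|\le2|T-T'|$. The function $s$ has Lipschitz constant $1$ in $\rho_j$ and $3/(4\sigma)$ in $d_j^2$. Hence
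\begin{equation}\label{sinc}
|s-s'|\le\frac{1.5}{\sigma}|T-T'|+|\rho_j-\rho_j'|\le\frac{2.5}{\sigma}.
\end{equation}
A variance is half the mean squared difference of two independent copies. Minkowski's inequality therefore gives $\|\nabla_js\|\le1.5(\|f_j\|+e_j)/\sigma+w_j$, and
\begin{equation}\label{sgrad}
\|\nabla s\|\le2.5+1.5N_1/\sigma,\qquad\|\overline\nabla s\|\le2.5+1.5N_2/\sigma.
\end{equation}
In particular $\operatorname{var}(s)\le9\le A^2$. Since $\E(d_i\mid Z_i)$ equals $f_i(Z_i)$ plus a constant, $\E s^2\ge\sigma^2+A^2$. It follows that $\E s\ge\sigma$.

The event $\widehat s<2\sigma/3$ is empty unless $\sigma>18\kappa^2\ge72$, because $\widehat s\ge A$. On this event, $\E s-s\ge\sigma/3$. Apply (\ref{freedman}) with $r=2.5/\sigma$ and $v=3$, and then use (\ref{sgrad}) and (\ref{N}). For $\sigma>18\kappa^2$ the probability is at most
\begin{equation*}
e^{-\sigma^2/167}+P(N_2>\sigma/3)\le2e^{-0.4\sigma}.
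\end{equation*}
Thus in all cases
\begin{equation}\label{trunc}
P(s\ne\widehat s)\le0.8\,e^{-\kappa^2/2}/\sigma.
\end{equation}

\noindent\emph{Step 4: the Studentized deviation.}
Let $H=T-\E T-z(s-\E s)$, which has mean zero. By (\ref{sinc}), replacing one observation changes $H$ by at most $1.2$. Put
\begin{equation*}
K_1=\|\nabla H-f\|,\qquad K_2=\|\overline\nabla H-f\|,\qquad\Delta=K_1+K_2+K_1K_2/\sigma,
\end{equation*}
and $D=\{(N_1+N_2)/2-\sqrt2-\kappa\}_+$. From (\ref{sgrad}),
\begin{equation*}
K_1+K_2\le\tfrac{17}{16}(N_1+N_2)+5z\le7.2\kappa-1.9+2.2D.
\end{equation*}
Since $K_1K_2/\sigma\le(7.2\kappa+2.2D)^2/(24\kappa^2)$, we obtain
\begin{equation}\label{Delta}
\Delta\le7.4\kappa+3D+0.1D^2.
\end{equation}
By (\ref{N}), $P(D>t)\le e^{-\kappa^2/2-\kappa t}$. Therefore
\begin{equation}\label{D}
\kappa\,\E(3D+0.1D^2)\le3.1\,e^{-\kappa^2/2}.
\end{equation}

\noindent\emph{Step 5: Stein's equation.}
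Let $x=z+2/\sigma$, so that $x\le\kappa-0.9$, and let
\begin{equation*}
\psi(u)=\Phi(\min\{u,x\})\,\bPhi(\max\{u,x\})/\phi(u).
\end{equation*}
With the left derivative taken at $x$, this function satisfies
\begin{equation*}
\psi'(u)=u\psi(u)-I(u>x)+\bPhi(x).
\end{equation*}
Also, $0<\psi\le\sqrt{2\pi}/4<0.63$ and $u\psi(u)$ is increasing (Chen et al., 2011, Lemma 2.3). The ratio $\psi'/\psi$ equals $q(u)$ for $u\le x$ and $-q(-u)$ for $u>x$. Hence $|\psi'|\le\kappa\psi$ and $(u\psi)'\le(1+x\kappa)\psi\le\kappa^2\psi$. Put $\delta=1.2/\sigma$. Then $e^{\kappa\delta}\le1.11$, and for $|t|\le\delta$,
\begin{align}
|\psi'(u+t)|&\le1.11\kappa\psi(u),\label{p1}\\
\psi'(u+t)&\le u\psi(u)+1.11\delta\kappa^2\psi(u)-I(u>x+\delta)+\bPhi(x).\label{p2}
\end{align}

Now take $u=(H-c)/\sigma$ with $c=9.6\kappa^2$. For a function $v$ of one observation, write $\partial v=v(y)-v(y')$. Identity (\ref{cov}) gives
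\begin{equation*}
\E\{H\psi(u)\}=\frac1\sigma\E\sum_i\frac12\iint(\partial\overline\nabla_iH)(\partial\nabla_iH)\,\gamma_i(y,y')\,dP_i(y)\,dP_i(y'),
\end{equation*}
where $\gamma_i(y,y')$ is the average of $\psi'$ over a subinterval, possibly one point, of $[u-\delta,u+\delta]$. Replace the product of the two differences by $(\partial f_i)^2$. The new weights are nonnegative and have total mass $\sigma^2$. By the Cauchy--Schwarz inequality, the total absolute change in the weights is at most $\sigma(K_1+K_2)+K_1K_2=\sigma\Delta$. Hence
\begin{equation*}
\E\{(\sigma u+c)\psi(u)\}\le\sigma\,\E\sup_{|t|\le\delta}\psi'(u+t)+\E\Big\{\Delta\sup_{|t|\le\delta}|\psi'(u+t)|\Big\}.
\end{equation*}
Substitute (\ref{p1}) and (\ref{p2}). The terms $\E\{u\psi(u)\}$ cancel, leaving
\begin{equation*}
P(u>x+\delta)\le\bPhi(x)+\frac1\sigma\E\left[\psi(u)\{1.11(1.2\kappa^2+\kappa\Delta)-c\}\right].
\end{equation*}
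Since $1.11(1.2+7.4)<9.6$, (\ref{Delta}) and (\ref{D}) bound the last term by $2.2e^{-\kappa^2/2}/\sigma$. On the other hand,
\begin{equation*}
\bPhi(z)-\bPhi(x)\ge2\phi(\kappa-0.9)/\sigma\ge3e^{-\kappa^2/2}/\sigma.
\end{equation*}
Together with (\ref{trunc}), this gives
\begin{equation*}
P(H>z\sigma+9.6\kappa^2+3.2)+P(s\ne\widehat s)\le\bPhi(z).
\end{equation*}
On the event in the theorem, either $s\ne\widehat s$ or $H\ge z\E s+0.9A\ge z\sigma+10.8\kappa^2$. Since $1.2\kappa^2>3.2$, the proof is complete. \qed

\subsection*{Proofs of Theorem \ref{main} and Corollary \ref{ustat}}
For numbers $y_i$ with positive sum, the EL statistic for mean zero has the dual form
\begin{equation}\label{dual}
\ell=2\sup_{\lambda\ge0}\sum_i\ln(1+\lambda y_i),
\end{equation}
where all the arguments must be positive (Owen, 2001).

\begin{lemma}\label{el}
Let $-a\le y_i\le b$ with $a,b\ge0$, and put $S=\sum y_i>0$ and $V=\sum y_i^2$. If $\ell>z^2$, then $S\ge z\sqrt V-bz^2/3$. If $S>z\sqrt V+az^2/2$, then $\ell>z^2$.
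\end{lemma}
\begin{proof}
Differentiation shows that $\ln(1+x)\le x-x^2/(2+4x_+/3)$. Put $c=2b/3$. If $\ell>z^2$, then for some $\lambda>0$,
\begin{equation*}
S+\frac{cz^2}2\ge\frac{z^2(1+c\lambda)}{2\lambda}+\frac{\lambda V}{2(1+c\lambda)}\ge z\sqrt V.
\end{equation*}
For the second claim, take $\lambda=z/(\sqrt V+az)$ in
\begin{equation}\label{loglow}
\ln(1+\lambda y)\ge\lambda y-\frac{\lambda^2y^2}{2(1-a\lambda)},\qquad y\ge-a,\quad 0\le a\lambda<1.
\end{equation}
\end{proof}

To prove Theorem \ref{main}(i), suppose that $\ell_A(\theta)>z^2$ and $\bar g>0$. Then $\bar g>A$. Put $y_i=g_i/n$, so that $y_{n+1}=-A$ and $\sum_{i\le n+1}y_i=\bar g-A$. For $i\le n$,
\begin{equation*}
y_i=(T-\theta)/n+(1-1/n)d_i\le2B,
\end{equation*}
because $|T-\theta|\le(n+1)B$. Let $J^2=\sum d_i^2\le nB^2$, and let $\bar d$ be the mean of the $d_i$. By (C3), $\bar g\le T-\E T+2B$ and
\begin{equation*}
\Big(\sum_{i\le n}y_i^2\Big)^{1/2}\ge\Big(1-\frac1n\Big)\Big\{\sum_i(d_i-\bar d)^2\Big\}^{1/2}\ge J-\frac{2B}{\sqrt n}\ge J-1.5B.
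\end{equation*}
Lemma \ref{el} now gives
\begin{equation*}
T-\E T\ge z(J^2+A^2)^{1/2}+A-(z^2+1.5z+2)B.
\end{equation*}
The subtracted term is at most $1.2\kappa^2B=0.1A$. Theorem \ref{ineq} yields the first inequality in (\ref{cover}). The second follows by considering $-T$.

For part (ii), consider a candidate $\vartheta$ with $t=\overline V-\vartheta\ge0$. The other side is symmetric. The statistic is zero for $t\le A$, and by (\ref{dual}) it is nondecreasing for $t>A$. So the confidence set is an interval. For $i\le n$ we have $|y_i-t/n|\le2B$. Also $\sum_{i\le n}y_i^2=\widehat\sigma^2+t^2/n$ and $\widehat\sigma\le B\sqrt n$. If $\ell_A(\vartheta)\le z^2$, Lemma \ref{el} gives
\begin{equation*}
t\le z\widehat\sigma+zt/\sqrt n+(1+z)A+z^2\max\{A,2B\}/2.
\end{equation*}
When $n\ge4z^2$, this first bounds $t/\sqrt n$ by a multiple of $B$ depending only on $z$, and then gives $t\le z\widehat\sigma+C_zB$. If instead $\ell_A(\vartheta)>z^2$ and $t\le z\widehat\sigma$, then $y_i\le(2+z)B$, and Lemma \ref{el} gives $t\ge z\widehat\sigma-C_zB$. Both arguments also apply with $A=0$. \qed

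\medskip
For Corollary \ref{ustat}, take $b_i=m_r/n_r$ when observation $i$ is in sample $r$. Then $b_i\le B=\sum_lb_l^2$. Let $\bar h_i$ be the average of the kernel values that involve $Z_i$. We have
\begin{equation*}
U=b_i\bar h_i+(1-b_i)U^{(-i)},\qquad d_i=b_i(\bar h_i-U^{(-i)}),
\end{equation*}
which gives (C1). Replacing $Z_j$ changes $\bar h_i-U^{(-i)}$ by at most $2b_j$ if $j$ is in another sample. If $j$ is in the same sample, the change is at most $(2m_r-1)/(n_r-1)\le2b_j$. This is (C2). Within each sample the $U^{(-i)}$ average to $U$, and $\E U=\theta$, so (C3) holds. \qed

\subsection*{Proof of Theorem \ref{lower}}
Suppose first that $a<0.4$. Since $-\ln\bPhi(z)\ge\ln2+z^2/2$, we can choose $t$ with
\begin{equation*}
a(1+z+z^2/2)<t<-\ln\bPhi(z).
\end{equation*}
Take $h(x,y)=(x+y)/2$ and Bernoulli observations with mean $\theta=1-t/n$. With probability tending to $e^{-t}>\bPhi(z)$, all observations and pseudo-values equal $1$. On that event, Lemma \ref{el} gives $\ell_A(\theta)>z^2$ for large $n$.

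Suppose next that $a<z^2/4-1$. Take $h(x,y)=\max\{x,y\}$ and Bernoulli$(1/2)$ observations, so that $\theta=3/4$. Let the number of zeros be $K=n(1/2-\epsilon)$, and consider the event
\begin{equation*}
z/(2\sqrt n)-1/n\le\epsilon\le n^{-1/2}\ln n.
\end{equation*}
For the symmetric binomial distribution, the normal approximation with continuity correction has error $o(n^{-1/2})$ (Esseen, 1945). So this event has probability at least $\bPhi(z-n^{-1/2})-o(n^{-1/2})$, which exceeds $\bPhi(z)$ for large $n$.

We have $U=1-K(K-1)/\{n(n-1)\}\ge\theta+\epsilon-\epsilon^2$. The pseudo-values take two values, which differ by $2(K-1)/(n-2)$. Uniformly on the event, it follows that $\widehat\sigma=(1-2\epsilon)/(2\sqrt n)+o(1/n)$ and
\begin{equation*}
U-\theta-z\widehat\sigma\ge\{z^2/4-1-o(1)\}/n,\qquad\frac1n\sum_{i\le n}g_i^3=O(n^{-1/2}\ln n).
\end{equation*}
Take $y_i=g_i/n$ and $\lambda=z/\widehat\sigma$ in (\ref{dual}), and expand the logarithms to third order. This gives
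\begin{equation*}
\ell_A(\theta)\ge z^2+2\lambda(U-\theta-z\widehat\sigma-A)-O(n^{-1}\ln^2n).
\end{equation*}
The middle term is at least a positive multiple of $n^{-1/2}$. Hence $\ell_A(\theta)>z^2$ on the whole event for large $n$. \qed

\subsection*{Proof of Theorem \ref{mono}}
By changing the sign of a sample, we may assume that $h$ is nondecreasing in both arguments. We may also assume $0<\theta<1$, since otherwise $h=\theta$ almost surely. Put $b=1-\theta$ and $\xi_{ij}=h(X_i,Y_j)-\theta$.

Br\"and\'en et al. (2011, Proposition 4.2, with all variables set equal) prove the following. If an $N\times k$ real matrix $(a_{ji})$ with $N\ge k$ has nonincreasing columns, then $\sum_\pi\prod_i(w+a_{\pi(i),i})$, summed over injections, has only real zeros. After sorting the $Y$'s, this applies to (\ref{roots}). The zeros lie in $[0,1]$, because outside this interval all the products have the same strict sign. Thus
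\begin{equation*}
M(\lambda):=\frac{(n_2-k)!}{n_2!}\sum_\pi\prod_{i=1}^k(1+\lambda\xi_{i,\pi(i)})=\prod_{i=1}^k\{1+\lambda(W_i-\theta)\}.
\end{equation*}
We have $\E M(\lambda)=1$. For $-1/b\le\lambda\le1/\theta$ all the factors are nonnegative. In this range, $M(\lambda)$ is nondecreasing in every observation if $\lambda\ge0$, and nonincreasing if $\lambda\le0$.

Let $M_{ij}$ be the same polynomial computed without $X_i$ and $Y_j$. Let $M_*$ be the one computed without a largest observation of each sample. Put
\begin{equation*}
I_*^-=\int_{-1/b}^0M_*(\lambda)\,d\lambda,\qquad I_*^+=\int_0^{1/\theta}M_*(\lambda)\,d\lambda,
\end{equation*}
and define $I_{ij}^\pm$ likewise. Comparing order statistics shows that $M_{ij}\le M_*$ on $[-1/b,0]$ and $M_{ij}\ge M_*$ on $[0,1/\theta]$. The next lemma uses a differentiation in the spirit of the Margulis--Russo formula.

\begin{lemma}\label{harris}
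For $\omega>0$, the event $\mathcal E=[I_*^-\le\omega\{1-M(-1/b)\}I_*^+]$ has probability at most $\omega/(1+\omega)$.
\end{lemma}
\begin{proof}
The event is increasing in the observations and symmetric within each sample. The integral $I_*^-$ is bounded away from zero, and $I_*^+$ is bounded. So on $\mathcal E$ the variable $\rho=1/\{1-M(-1/b)\}$ is positive, bounded and nonincreasing in the observations.

Since $M'=n_2^{-1}\sum_{i,j}\xi_{ij}M_{ij}$, every bounded statistic $G$ that is symmetric within each sample satisfies $\E(GM')=k\E(G\xi_{11}M_{11})$. Integrate this over $[0,1/\theta]$ with $G=1_{\mathcal E}$, and over $[-1/b,0]$ with $G=\rho1_{\mathcal E}$. We get
\begin{align*}
1-P(\mathcal E)&\ge\E[1_{\mathcal E}\{M(1/\theta)-1\}]=k\E(1_{\mathcal E}\xi_{11}I_{11}^+),\\
P(\mathcal E)&=k\E(1_{\mathcal E}\rho\,\xi_{11}I_{11}^-).
\end{align*}
Consequently,
\begin{equation*}
\omega\{1-P(\mathcal E)\}-P(\mathcal E)\ge k\E\{\xi_{11}\,1_{\mathcal E}(\omega I_{11}^+-\rho I_{11}^-)\}.
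\end{equation*}
On $\mathcal E$ we have $\omega I_{11}^+-\rho I_{11}^-\ge\omega I_*^+-\rho I_*^-\ge0$. Given the other observations, the factor multiplying $\xi_{11}$ is therefore nondecreasing in $(X_1,Y_1)$. So is $\xi_{11}$, which has mean zero. By Harris' inequality, the right side is nonnegative.
\end{proof}

We now compare this event with a normal tail. For the binomial distribution, a comparison of this kind through the signed root of the likelihood ratio is due to Alfers and Dinges (1984) and Zubkov and Serov (2013).

\begin{lemma}\label{normal}
Let $\Lambda(\lambda)=\ln M(\lambda)+2\ln\{(1-\lambda\theta)/(1+\lambda b)\}-\lambda b$. Then
\begin{equation*}
P\{\Lambda(\lambda)\ge z^2/2\mbox{ for some }0\le\lambda<1/\theta\}\le\bPhi(z).
\end{equation*}
\end{lemma}
\begin{proof}
We show that this event implies $\mathcal E$ with $\omega=\bPhi(z)/\Phi(z)$. On the event, $M(\lambda)>1$ for some $\lambda>0$, so $U>\theta$ by the concavity of $\ln M$.

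For $\lambda\ge0$, each factor $1+\lambda\xi_{ij}$ lies in $[1-\lambda\theta,1+\lambda b]$. Expand $M$ according to the partner of the largest $X$. Each resulting $M_{ij}$ differs from $M_*$ in at most one observation. Hence $M\le M_*(1+\lambda b)^2/(1-\lambda\theta)$, and the function
\begin{equation*}
L=\ln M_*(\lambda)+\ln(1-\lambda\theta)-\lambda b
\end{equation*}
is at least $\Lambda$ for $\lambda\ge0$. Write $M_*=\prod_i(1+\lambda\eta_i)$ with $-\theta\le\eta_i\le b$. Then $L$ is strictly concave on $(-1/b,1/\theta)$, vanishes at $0$, and tends to $-\infty$ at $1/\theta$. It has a maximum $r^2/2$, with $r\ge z$, at a positive point.

Change the variable to $t=-\ln(1-\lambda\theta)$, which ranges over an interval $(t_0,\infty)$. Let $\widehat t>0$ be the maximizer. With derivatives taken in $t$,
\begin{equation*}
L''+L'=-1-\frac1{\theta^2}\sum_i\left\{\frac{\eta_i(1-\lambda\theta)}{1+\lambda\eta_i}\right\}^2.
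\end{equation*}
The right side is negative and nondecreasing. So $L''(\widehat t)<0$ and $(e^tL'')'\ge0$. Hence $\{L''<0\}$ is an initial interval containing $\widehat t$, and $L'''>0$ on it.

Put $u=\operatorname{sign}(t-\widehat t)(r^2-2L)^{1/2}$. This is a $C^1$ function with $u'>0$, $u(0)=-r$ and $u(\infty)=\infty$. Away from $\widehat t$,
\begin{equation*}
u^3u''=Q:=-u^2L''-L'^2,\qquad Q'=-u^2L'''.
\end{equation*}
Thus $Q$ decreases on the initial interval and vanishes at $\widehat t$. Beyond that interval, $Q\le0$ because $L''\ge0$. It follows that $u$ is concave. Substituting $u$ for $t$ gives
\begin{equation*}
\int_{t_0}^0\phi(u)\,dt\le\frac{\bPhi(r)}{u'(0)},\qquad\int_0^\infty\phi(u)\,dt\ge\frac{\Phi(r)}{u'(0)}.
\end{equation*}
Now $\phi(u)$ is proportional to $e^L$, and $e^L\,dt=\theta M_*e^{-\lambda b}\,d\lambda$. Therefore
\begin{equation*}
J^-:=\int_{-1/b}^0M_*e^{-\lambda b}\,d\lambda\le\omega\int_0^{1/\theta}M_*e^{-\lambda b}\,d\lambda\le\omega I_*^+.
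\end{equation*}
The function $M_*e^{-\lambda b}=e^L/(1-\lambda\theta)$ increases to $1$ on $[-1/b,0]$. Hence $J^-\le1/b$, and
\begin{equation*}
J^--I_*^-\ge eM_*(-1/b)\int_{-1/b}^0(1-e^{\lambda b})\,d\lambda=\frac{M_*(-1/b)}b\ge M_*(-1/b)J^-.
\end{equation*}
Finally, $M(-1/b)$ is the average of $(1-\xi_{ij}/b)M_{ij}(-1/b)$ over $i$ and $j$. Since $U>\theta$, it is at most $M_*(-1/b)$. So $I_*^-\le\{1-M(-1/b)\}J^-$, and $\mathcal E$ holds.
\end{proof}

To prove part (i), suppose that $\ell^W(\theta)>z^2$ and $U>\theta$. The artificial value is then $-3$. By (\ref{dual}), $\ln M(\lambda)+\ln(1-3\lambda)>z^2/2$ for some $0\le\lambda<1/3$. Both $(1-\lambda\theta)/(1+\lambda b)$ and $e^{-\lambda b}$ are at least $1-\lambda$, and $(1-\lambda)^3\ge1-3\lambda$. Hence $\Lambda(\lambda)>z^2/2$, and Lemma \ref{normal} bounds the probability by $\bPhi(z)$. The case $U<\theta$ follows by considering $1-h$, whose pseudo-values are the $1-W_i$.

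For part (ii), put $V_0=\sum_i(W_i-U)^2$. We first show that
\begin{equation}\label{closed}
P\{k(U-\theta)\ge3+z^2/2+z\sqrt{V_0+4}\}\le\bPhi(z).
\end{equation}
Suppose that $U>\theta$. For $0\le\mu<1$, take $\lambda=\mu/\{1-\mu(U-\theta)\}$. Then
\begin{equation*}
1+\lambda(w-\theta)=\frac{1+\mu(w-U)}{1-\mu(U-\theta)}\quad\mbox{for all }w.
\end{equation*}
In particular, $\lambda<1/\theta$ and $(1-\lambda\theta)/(1+\lambda b)\ge1-\mu$. Also $\lambda b\le\mu/(1-\mu)$. Using (\ref{loglow}) with $a=1$, we find
\begin{equation*}
\Lambda(\lambda)\ge\mu\{k(U-\theta)-3\}-\frac{(V_0+4)\mu^2}{2(1-\mu)}.
\end{equation*}
On the event in (\ref{closed}), this is at least $z^2/2$ at $\mu=z/(z+\sqrt{V_0+4})$. Lemma \ref{normal} gives (\ref{closed}).

It remains to compare $V_0$ with the ordinary pseudo-values. Write $h(X_i,Y_j)-U=\alpha_i+\beta_j+\epsilon_{ij}$, where $\alpha_i$ and $\beta_j$ are the centered row and column means. Compare the coefficients of $(w-U)^{k-2}$ in (\ref{roots}). This shows that $-V_0/\{k(k-1)\}$ is the average of $\{h(X_i,Y_j)-U\}\{h(X_{i'},Y_{j'})-U\}$ over $i\ne i'$ and $j\ne j'$. By inclusion and exclusion,
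\begin{equation*}
\frac{V_0}{k(k-1)}=\frac{\sum_i\alpha_i^2}{n_1(n_1-1)}+\frac{\sum_j\beta_j^2}{n_2(n_2-1)}-\frac{\sum_{i,j}\epsilon_{ij}^2}{n_1(n_1-1)n_2(n_2-1)}.
\end{equation*}
This is the unbiased estimator of $\operatorname{var}(U)$; see Brunner and Konietschke (2024) for the Mann--Whitney case. The pseudo-values are $U+(n-1)\alpha_i/(n_1-1)$ and $U+(n-1)\beta_j/(n_2-1)$. Since $n\ge2k$, we have $(1-1/n)^2\ge1-1/k$. Thus the numbers $y_i=g_i/n$ satisfy $\sum_{i\le n}y_i^2\ge V_0/k^2$. They also satisfy $y_i\le1/n+1/k\le3/(2k)$, because $|d_i|\le1/k$. If $\ell_A(\theta)>z^2$ and $U>\theta$, Lemma \ref{el} gives
\begin{equation*}
k(U-\theta)\ge kA-z^2/2+z(V_0+k^2A^2)^{1/2}.
\end{equation*}
With $kA=3+z^2$, this implies the event in (\ref{closed}). The other tail again follows by considering $1-h$. \qed

\begin{thebibliography}{99}

\bibitem{ad} Alfers, D. and Dinges, H. (1984). A Normal Approximation for Beta and Gamma Tail Probabilities. \textit{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete,} {\bf 65}, 399-420.

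\bibitem{am} Austern, M. and Mackey, L. (2022). Efficient Concentration with Gaussian Approximation. arXiv:2208.09922.

\bibitem{bs} Bahadur, R.R. and Savage, L.J. (1956). The Nonexistence of Certain Statistical Procedures in Nonparametric Problems. \textit{The Annals of Mathematical Statistics,} {\bf 27}, 1115-1122.

\bibitem{blm} Boucheron, S., Lugosi, G. and Massart, P. (2013). \textit{Concentration Inequalities.} Oxford: Oxford University Press.

\bibitem{bhvw} Br\"and\'en, P., Haglund, J., Visontai, M. and Wagner, D.G. (2011). Proof of the Monotone Column Permanent Conjecture. In \textit{Notions of Positivity and the Geometry of Polynomials.} Basel: Birkh\"auser. arXiv:1010.2565.

\bibitem{bk} Brunner, E. and Konietschke, F. (2024). An Unbiased Rank-Based Estimator of the Mann-Whitney Variance Including the Case of Ties. arXiv:2409.05038.

\bibitem{ch} Chatterjee, S. (2008). A New Method of Normal Approximation. \textit{The Annals of Probability,} {\bf 36}, 1584-1610.

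\bibitem{cva} Chen, J., Variyath, A.M. and Abraham, B. (2008). Adjusted Empirical Likelihood and Its Properties. \textit{Journal of Computational and Graphical Statistics,} {\bf 17}, 426-443.

\bibitem{cgs} Chen, L.H.Y., Goldstein, L. and Shao, Q.M. (2011). \textit{Normal Approximation by Stein's Method.} Berlin: Springer.

\bibitem{cn} Chen, Y.J. and Ning, W. (2016). Adjusted Jackknife Empirical Likelihood. arXiv:1603.04093.

\bibitem{eo} Emerson, S.C. and Owen, A.B. (2009). Calibration of the Empirical Likelihood Method for a Vector Mean. \textit{Electronic Journal of Statistics,} {\bf 3}, 1161-1192.

\bibitem{es} Esseen, C.G. (1945). Fourier Analysis of Distribution Functions. \textit{Acta Mathematica,} {\bf 77}, 1-125.

\bibitem{fr} Freedman, D.A. (1975). On Tail Probabilities for Martingales. \textit{The Annals of Probability,} {\bf 3}, 100-118.

\bibitem{ga} Gaffke, N. (2005). Three Test Statistics for a Nonparametric One-Sided Hypothesis on the Mean of a Nonnegative Variable. \textit{Mathematical Methods of Statistics,} {\bf 14}, 451-467.

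\bibitem{jlwz} Jing, B.Y., Liu, Y., Wang, S. and Zhou, W. (2026). Optimal Normal Approximation for Symmetric Statistics. arXiv:2610.02724.

\bibitem{jyz} Jing, B.Y., Yuan, J.Q. and Zhou, W. (2009). Jackknife Empirical Likelihood. \textit{Journal of the American Statistical Association,} {\bf 104}, 1224-1232.

\bibitem{lsz} Leung, D., Shao, Q.M. and Zhang, L. (2023). Another Look at Stein's Method for Studentized Nonlinear Statistics with an Application to U-Statistics. arXiv:2301.02098.

\bibitem{lc} Liu, Y. and Chen, J. (2010). Adjusted Empirical Likelihood with High-Order Precision. \textit{The Annals of Statistics,} {\bf 38}, 1341-1362.

\bibitem{mp} Maurer, A. and Pontil, M. (2018). Empirical Bounds for Functions with Weak Interactions. \textit{Proceedings of the 31st Conference on Learning Theory.}

\bibitem{mi} Ming, J., Ramdas, A., Shen, Y., Wang, R. and Waudby-Smith, I. (2026). A Triply Efficient Finite-Sample Confidence Interval for Bounded Means. arXiv:2607.18661.

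\bibitem{o88} Owen, A.B. (1988). Empirical Likelihood Ratio Confidence Intervals for a Single Functional. \textit{Biometrika,} {\bf 75}, 237-249.

\bibitem{o01} Owen, A.B. (2001). \textit{Empirical Likelihood.} New York: Chapman \& Hall/CRC.

\bibitem{par} Peel, T., Anthoine, S. and Ralaivola, L. (2010). Empirical Bernstein Inequalities for U-Statistics. \textit{Advances in Neural Information Processing Systems,} {\bf 23}.

\bibitem{rw} Romano, J.P. and Wolf, M. (2000). Finite Sample Nonparametric Inference and Large Sample Efficiency. \textit{The Annals of Statistics,} {\bf 28}, 756-778.

\bibitem{sz} Shao, Q.M. and Zhou, W.X. (2016). Cram\'er Type Moderate Deviation Theorems for Self-Normalized Processes. \textit{Bernoulli,} {\bf 22}, 2029-2079.

\bibitem{ts} Tsao, M. (2004). Bounds on Coverage Probabilities of the Empirical Likelihood Ratio Confidence Regions. \textit{The Annals of Statistics,} {\bf 32}, 1215-1221.

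\bibitem{vt} Vlassis, N. and Thomas, P.S. (2026). An Exact Distribution-Free Test for Means of Nonnegative Random Variables. Preprint.

\bibitem{zd} Zhu, Y. and Duchi, J.C. (2026). Finite-Sample Nonparametric Mean Tests: Leave-One-Out Duality and Asymptotic Optimality. arXiv:2609.05360.

\bibitem{zs} Zubkov, A.M. and Serov, A.A. (2013). A Complete Proof of Universal Inequalities for the Distribution Function of the Binomial Law. \textit{Theory of Probability and Its Applications,} {\bf 57}, 539-544.

\end{thebibliography}
\end{document}
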